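# A Short Proof of the Geometric Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training on geometrically growing samples costs little more than training once on the right sample. Provost, Jensen and Oates showed that the two costs differ by at most a constant factor, provided that induction takes polynomial, at least linear, time and that convergence is detected exactly and asymptotically no more slowly. We prove their theorem with one estimate on the cost function and the observation that certain intervals are disjoint. The proof needs no count of rounds, no pooling of samples, and no series formula. It covers every cost function obeying the two growth rules invoked in the original proof, and it gives an explicit constant.

## 1 Introduction

A learner that does not know how many instances it needs can waste time in two ways. It can try too many samples that are too small, or it can try one that is far too large. Geometric sampling guards against both by multiplying the sample size by a constant after each failure. The main theorem of Provost, Jensen and Oates [7, Theorem 1] says that, for polynomial and at least linear costs and with exact, inexpensive convergence detection, no schedule beats this one by more than a constant factor.

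In this paper we ask three questions about that theorem.

1. How little is needed to prove it?
2. Which cost functions does the proof cover?
3. Does the proof survive when the schedule is chosen on the fly?

The usual arguments first add up the rounds and then compare the total with the best possible cost. We compare first. Each sampled instance costs at most a constant times what an oracle pays per instance. Each round also raises the sample size in proportion to the number of instances it processes. The sample size therefore grows at a guaranteed speed, and it has only a bounded distance to travel.

The accounting is borrowed from amortized analysis, and the theorem was never difficult, so the simplification is modest. Section 5 states which steps it removes.

## 2 Progressive sampling

A progressive sampler works in *rounds*. In each round it runs an induction algorithm on a sample from $N$ available instances, and then tests whether accuracy has converged. If not, it moves to a larger sample. The sequence of sample sizes is its *schedule*.

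**Definition 1** (following [7]). *The size $n_{min} \le N$ is the least sample size at which the induction algorithm attains its final accuracy.*

A method *reaches convergence* if it runs the induction algorithm on at least $n_{min}$ instances. An oracle does so with the one-point schedule $\{n_{min}\}$. As in the theorem of [7], we assume that detection is *exact*: the test succeeds precisely on samples of size at least $n_{min}$.

Figure 1 shows *geometric sampling*, for constants $n_0 \ge 1$ and $a>1$.

> $n \leftarrow n_0$
> **loop**
> &emsp;induce a model from $n$ instances
> &emsp;**if** convergence is detected, **return** the model
> &emsp;$n \leftarrow a n$

Figure 1: Geometric sampling

## 3 The efficiency of geometric schedules

### 3.1 Asymptotic optimality

Let induction on $n$ instances take (expected) time $\Theta(f(n))$, where $f$ is positive. Provost et al. take $f$ to be polynomial and at least linear. We use only the following consequence. There is a constant $K$ such that, for positive integers $n$ and $m$,

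$$\frac{f(n)}{n} \le K\,\frac{f(m)}{m} \qquad\text{whenever } n \le am. \tag{1}$$

Indeed, a polynomial of degree $c\ge1$ is $\Theta(n^c)$, and for $f(n)=n^c$ the inequality reads $n^{c-1}\le a^{c-1}m^{c-1}$. The exponent need not be an integer.

**Theorem 1** (Provost, Jensen and Oates). *Suppose that induction takes time $\Theta(f(n))$, where $f$ is a polynomial of degree at least one or any other function satisfying (1). Suppose also that convergence is detected exactly in time $O(f(n))$. Then geometric sampling takes time $O(f(n_{min}))$, and every progressive sampling method that reaches convergence takes time $\Omega(f(n_{min}))$. The constants do not depend on $n_{min}$ or $N$.*

**Proof:** Write $m=n_{min}$. We may assume $n_0\le m$, since otherwise there is a single round of constant cost. The sampler advances only from sizes below $m$, so every size $n$ it uses is at most $am$.

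By (1), the round of size $n$ takes time $O(n\cdot f(m)/m)$. Spread this time evenly over the interval $[n,an)$, at a rate of $O(f(m)/m)$ per unit length.¹ These intervals are disjoint and lie in $[0,a^2m]$, so the total time is $O(f(m))$.

Any method that reaches convergence runs induction on some $n\ge m$ instances. By (1) with $n$ and $m$ exchanged, $f(m)\le Kf(n)$, so that run alone takes time $\Omega(f(m))$. □

¹ *This way of charging comes from the amortized analysis of growing arrays [4, Section 17.4]. See Tarjan [9] for the general method.*

The constant can be read off the proof. If a round takes time at most $Cf(n)$, the rate is at most $CKf(m)/((a-1)m)$, and the total time for $m \ge n_0$ is at most

$$CK\,\frac{a^2}{a-1}\,f(m).$$

Fractional schedule points and the limit $N$ need no further argument. Keep $n$ real and train on $s=\min(\lfloor n\rfloor,N)$ instances. Because $m$ is an integer no larger than $N$, a failed round still has $n<m$. Because $s\le n$, inequality (1) still gives $f(s)\le Knf(m)/m$. The proof uses nothing else about the samples.

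### 3.2 Is any generality lost?

Provost et al. do not define their growth hypothesis formally, but their proof invokes two rules. From "at least linear" it infers that pooling samples does not reduce the cost by more than a constant factor. From "polynomial" it infers that enlarging a sample by a bounded factor raises the cost by a bounded factor. Inequality (1) asks for no more than these rules do.

**Proposition 1** *Suppose that $\sum_i f(x_i)\le A f(\sum_i x_i)$ for every finite list of sample sizes, and that $f(x)\le Bf(m)$ whenever $x\le(a+1)m$. Then (1) holds with $K=AB$.*

**Proof:** Given $n\le am$, let $k=\lceil m/n\rceil$. Then $kn\le(a+1)m$, so

$$\frac mn f(n)\le kf(n)\le Af(kn)\le ABf(m). \qquad □$$

Logarithmic factors are covered as well. For $f(n)=n^c\log^d(n+1)$ with $c\ge1$ and $d\ge0$, the inequality $1+am\le(1+m)^a$ gives (1) with $K=a^{c+d-1}$.

One cannot read the hypothesis as saying only that $f$ lies between $n$ and some polynomial, because the theorem is then false. Let $f(n)$ be the least term exceeding $n$ in the sequence $2,4,16,256,\ldots$ of repeated squares. This function is non-decreasing, and $n<f(n)\le n^2$ for $n\ge2$. If $n_{min}=u-1$ for a term $u\ge4$, the oracle pays $u$. The schedule $\{1,2,4,8,\ldots\}$ pays $f(u)=u^2$ in its last round alone.

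### 3.3 Changing the unit of length

Theorem 1 does not depend on this subsection, which shows how far its proof reaches. Let $F(m)$ be the sum of $f(n)$ over the sizes used when $n_{min}=m$. Suppose that, for some constants $K,\varepsilon>0$,

$$f(n)\le K(n/m)^\varepsilon f(m)\qquad\text{for every } m\ge n_0 \text{ and every size } n \text{ then used.}\tag{2}$$

Spread the cost of each round over $[n^\varepsilon,(an)^\varepsilon)$. These intervals are disjoint and lie in $[0,(a^2m)^\varepsilon]$, so

$$F(m)\le K\,\frac{a^{2\varepsilon}}{a^\varepsilon-1}\,f(m).$$

For $f(n)=n^c$ we may take $\varepsilon=c$ and $K=1$. The factor is then smallest, and equal to 4, at $a=2^{1/c}$. This recovers the ratio derived by Huang et al. [5].

For integer schedules with unlimited data, this argument applies whenever the conclusion is true.²

**Proposition 2** *Let $n_0$ and $a\ge2$ be integers, and let the supply of instances be unlimited. If $F(m)=O(f(m))$, then (2) holds for some $K,\varepsilon>0$.*

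**Proof:** Choose $K>1$ with $F(m)\le Kf(m)$ for all $m\ge n_0$, and define $\varepsilon$ by $a^{-\varepsilon}=1-1/K$. For the schedule points $n_j=a^jn_0$,

$$F(n_{j-1})=F(n_j)-f(n_j)\le a^{-\varepsilon}F(n_j).$$

If $n_b$ is the last size used, then $n_b\ge m$ and $F(n_b)=F(m)$. Hence, for $i\le b$,

$$f(n_i)\le F(n_i)\le(n_i/n_b)^\varepsilon F(m)\le K(n_i/m)^\varepsilon f(m). \qquad □$$

² *This is a discrete form of a classical equivalence between bounds on sums and power-type growth, which goes back to Bari and Stechkin [1]. See also [2, Chapter 2].*

## 4 Adaptive scheduling

The proof of Theorem 1 never uses a formula for the $i$th sample size. It therefore applies to a sampler that revises its schedule as it goes, provided that the growth factors stay in a fixed range above 1.

**Corollary 1** *Assume (1), exact detection, and $n_0\le n_{min}$. Fix $r$ with $1<r\le a$. Suppose that each failed size $n$ is followed by a size in $[rn,an]$, chosen in any way. Then the sum of $f(n)$ over the sizes used is at most $K\frac{ar}{r-1}f(n_{min})$.*

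**Proof:** With $m=n_{min}$, every size used is again at most $am$. Spread $f(n)$ over $[n,rn)$. By (1), the rate is at most $Kf(m)/((r-1)m)$. The intervals are disjoint and lie in $[0,arm]$. □

## 5 Other related work

Provost et al. model their proof on Korf's analysis of iterative deepening [6]. The same principle underlies the doubling method for online algorithms, surveyed by Chrobak and Kenyon-Mathieu [3].

The closest later work we know is that of Sabharwal, Samulowitz and Tesauro [8], who allocate data among several learners. They assume that $f(n)/n$ is non-decreasing, and they bound the cost of a geometric run with sizes at most $n$ by $\frac{a}{a-1}f(n)$. Reasoning about cost per instance is thus already present in their work. Their bound yields the upper bound in Theorem 1 once $f(an_{min})$ has been compared with $f(n_{min})$. This textbook route through the last round is the shortest earlier one we know for general $f$.

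All three arguments begin by noting that no sample exceeds $an_{min}$. Table 1 lists what each does next.

| Argument | Estimates on $f$ | Adding up the rounds |
|---|---|---|
| Provost et al. [7] | Pool all samples into one; remove a constant from inside $f$ | Bound the $i$th size by its distance from the last round; dominate by an infinite series |
| Through the last round (cf. [8]) | Compare each round with the last; compare the last with the oracle | Sum a geometric series |
| Section 3.1 | Compare each round with the oracle | Note that the intervals are disjoint |

Table 1: Steps in three proofs of the upper bound

The saving comes from pricing every round at $n_{min}$. The two halves of the growth hypothesis then enter as one inequality, the last round needs no separate treatment, and the same inequality gives the lower bound.

Two qualifications apply. Adding the lengths of adjacent intervals is the telescoping that underlies the geometric series, so we claim no new principle of summation. And for pure powers $f(n)=n^c$, quoting the formula for that series is about as short as our proof. The advantage lies in handling general $f$, and adaptive schedules, with no additional steps.

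## 6 Conclusion

With exact, inexpensive convergence detection and polynomial, at least linear, costs, the asymptotic optimality of geometric sampling rests on two facts. The sampler pays at most a constant times the oracle's price for each instance, and its rounds occupy disjoint parts of an interval of length $a^2n_{min}$. The harder problem raised by Provost et al., detecting convergence reliably and cheaply, is assumed away here as it is in their theorem.

## References

[1] BARI, N. K., AND STECHKIN, S. B. Best approximations and differential properties of two conjugate functions (in Russian). *Trudy Moskovskogo Matematicheskogo Obshchestva 5* (1956), 483–522.

[2] BINGHAM, N. H., GOLDIE, C. M., AND TEUGELS, J. L. *Regular Variation.* Cambridge University Press, 1987.

[3] CHROBAK, M., AND KENYON-MATHIEU, C. SIGACT News online algorithms column 10: Competitiveness via doubling. *ACM SIGACT News 37*, 4 (2006).

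[4] CORMEN, T. H., LEISERSON, C. E., RIVEST, R. L., AND STEIN, C. *Introduction to Algorithms*, third ed. MIT Press, 2009.

[5] HUANG, S., WANG, C., DING, B., AND CHAUDHURI, S. ABC: Efficient selection of machine learning configuration on large dataset. arXiv:1811.03250, 2018.

[6] KORF, R. E. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence 27* (1985), 97–109.

[7] PROVOST, F., JENSEN, D., AND OATES, T. Efficient progressive sampling. In *Proceedings of the Fifth ACM SIGKDD International Conference on Knowledge Discovery and Data Mining* (1999), pp. 23–32.

[8] SABHARWAL, A., SAMULOWITZ, H., AND TESAURO, G. Selecting near-optimal learners via incremental data allocation. In *Proceedings of the Thirtieth AAAI Conference on Artificial Intelligence* (2016). arXiv:1601.00024.

[9] TARJAN, R. E. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods 6*, 2 (1985), 306–318.
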